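# The Budget–Accuracy Trade-off for Minimizing Resistance Diameter on Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The resistance diameter of a network is the largest effective resistance between two of its nodes. Let $\mathrm{OPT}_k$ be the least resistance diameter obtainable by adding $k$ edges to a connected, unweighted, simple graph. Existing algorithms for this problem either have no guarantee or exceed the budget, and none is known to approach the optimum with $O(k)$ edges. In this paper, we determine how the achievable accuracy depends on the budget. First, we show that repeatedly joining the farthest non-adjacent pair is a constant-factor approximation with only $k$ edges. Then, we give a randomized polynomial-time algorithm that reaches $(1+\epsilon)\mathrm{OPT}_k$ with $O(k\log(2/\epsilon))$ edges, whatever the size of the graph. Finally, we prove matching lower bounds. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio with $\lceil\beta k\rceil$ edges is $1/(1-e^{-\Theta(\beta)})$ for every fixed rational $\beta>0$.

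## KEYWORDS

Resistance diameter, Edge addition, Bicriteria approximation, Hardness of approximation, Foster's theorem

## 1 INTRODUCTION

Effective resistance measures how well two nodes are connected through all the paths between them. Its maximum over node pairs, the resistance diameter, is therefore a worst-case measure of connectivity. Lu et al. [1] asked which $k$ new edges make it smallest. They observed that the objective is not supermodular, so the usual analysis of greedy selection does not apply. Their heuristics perform well in experiments but have no approximation guarantee.

The corresponding problem for shortest paths has a strong barrier. Unless $\mathrm P=\mathrm{NP}$, no fixed ratio below $5/3$ is achievable, even when the budget is multiplied by $c\log n$ for a small constant $c$ [9]. We show that resistance distance behaves differently: the error decays exponentially in the budget multiplier, at a rate independent of the number of nodes $n$.

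Our results concern connected, unweighted, simple graphs in which any missing edge may be added.

- **Constant ratio within the budget.** Joining the farthest non-adjacent pair $t$ times gives resistance diameter $O(\max\{1,k/t\})\cdot\mathrm{OPT}_k$, for all $k$ and $t$ at once. This is the rule that the heuristic MinDiaCH of [1] is designed to approximate. A randomized version with $t=k$ runs in $\widetilde O(k(m+k))$ time on graphs with $m$ edges.

- **Ratio $1+\epsilon$ with $O(k\log(2/\epsilon))$ edges.** This is our main algorithmic result. The algorithm is randomized and runs in time polynomial in $n$ and $1/\epsilon$.

- **Matching limits.** For each fixed $\beta\ge1$, achieving ratio $1+e^{-O(\beta)}$ with $\lceil\beta k\rceil$ edges is NP-hard. In particular, the original problem has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. For small $\beta$, a ratio of $\Omega(1/\beta)$ is unavoidable.

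The bounds match up to the constant in the exponent. Our constants are large and have not been optimized, and the $(1+\epsilon)$ algorithm is not designed for large networks.

## 2 RELATED WORK

The closest work is that of Yalamanchili and Bhaskara [2], who gave the first guarantees for the problem of [1]. With $(2+\eta)k$ edges they obtain resistance diameter $O(\eta^{-2})\mathrm{OPT}_k+2$, and with $4(1+\eta)k$ edges they obtain a purely multiplicative constant. At those budgets their constants are better than ours. To our knowledge, no earlier result gives a constant ratio with $k$ edges, a ratio near $1$ with $O(k)$ edges, or hardness of approximation.

Other resistance objectives have received more attention. These include the Kirchhoff index [3, 4], whose submodularity ratio can tend to zero [5], the resistance between one pair [6], and network design under spectral constraints [7]. For shortest-path diameter, constant ratios follow from the fact that few edges cannot bring many distant nodes together [8, 9]. Lemma 4.3 is an electrical version of that fact.

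Several of our techniques have precedents. Regularized determinants, and a reduction to one root that loses a factor of two, appear in [2]. We avoid that loss through the variance identity behind Jung's theorem, in the spirit of coresets for enclosing balls [18]. Truncating objectives at a target [13], and sampling each greedy step from a linear program [14], come from multi-objective submodular optimization. We remove the dependence on $n$ by double sampling [15] and by repeated halving with repair, as in quasi-uniform sampling for set cover [16, 17].

## 3 PRELIMINARIES

### 3.1 Graphs, Laplacians and Energy

Unless stated otherwise, graphs are connected, unweighted and simple, on a node set $V$ of size $n\ge2$. For a set $P$ of node pairs, $H(P)$ is obtained from $H$ by adding the pairs of $P$ that are not already edges. Let $L_H$ be the Laplacian, $L_H^\dagger$ its pseudoinverse, and $b_{uv}=e_u-e_v$. The resistance distance and resistance diameter are

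$$r_H(u,v)=b_{uv}^\top L_H^\dagger b_{uv},\qquad R(H)=\max_{u,v}r_H(u,v).$$

The *energy* of a map $F$ from $V$ to a Euclidean space is $\mathcal E_H(F)=\sum_{uv\in E(H)}\|F(u)-F(v)\|^2$. We define $\mathcal E_P$ in the same way for an edge set $P$. In a weighted network, each term is multiplied by the conductance of its edge.

### 3.2 Facts on Electrical Networks

We use the following standard facts [11]. The last three also hold in connected weighted networks.

**(F1)** The function $r_H$ is a metric, and $L_{H(P)}^\dagger\preceq L_H^\dagger$. Identifying nodes does not increase resistances. For $u\ne v$ we have $r_H(u,v)\ge1/\deg u$. If there are $h$ edge-disjoint $u$–$v$ paths of length at most $\ell$, then $r_H(u,v)\le\ell/h$.

**(F2)** We have $r_H(u,v)=\max_\phi\{2b_{uv}^\top\phi-\mathcal E_H(\phi)\}$, and every $\phi\in\mathbb R^V$ satisfies $(\phi_u-\phi_v)^2\le r_H(u,v)\,\mathcal E_H(\phi)$.

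**(F3)** Let $y=L_H^\dagger b_{uv}$. A new resistor of resistance $\rho$ between $s$ and $t$ lowers $r_H(u,v)$ by $(y_s-y_t)^2/(\rho+r_H(s,t))$.

**(F4)** (Schur complement and Foster's theorem [10].) For each nonempty $S\subseteq V$ there are numbers $c_{st}\ge0$, indexed by unordered pairs of $S$, with two properties. The least energy of an extension of $\phi\in\mathbb R^S$ to $V$ is $\sum c_{st}(\phi_s-\phi_t)^2$, and $\sum c_{st}\,r_H(s,t)=|S|-1$.

### 3.3 Problem Statement and Main Result

PROBLEM 1 [1]. *Given a graph $G$ and an integer $1\le k\le n^2$, find a set $P$ of at most $k$ non-edges that minimizes $R(G(P))$.*

We write $\mathrm{OPT}_k$ for the optimal value and $P^*$ for an optimal set. A *$(\beta,\rho)$-approximation* is a randomized polynomial-time algorithm that adds at most $\lceil\beta k\rceil$ edges and, with probability at least $1/2$, reaches resistance diameter at most $\rho\cdot\mathrm{OPT}_k$. Since $R$ can be computed exactly, repetition makes the failure probability exponentially small.

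THEOREM 3.1. *There are absolute constants $0<c<C$ such that, for every rational $\beta>0$:*

*(a) Problem 1 has a $\big(\beta,\frac1{1-e^{-c\beta}}\big)$-approximation.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no $\big(\beta,\frac1{1-e^{-C\beta}}\big)$-approximation.*

All proofs are in the appendices.

## 4 STRUCTURE OF EDGE ADDITIONS

The effect of adding $P$ to $H$ is recorded by its *gain map*

$$F_P(v)=\big(L_H^\dagger-L_{H(P)}^\dagger\big)^{1/2}e_v,\qquad \|F_P(u)-F_P(v)\|^2=r_H(u,v)-r_{H(P)}(u,v).\tag{1}$$

LEMMA 4.1. *$\mathcal E_H(F_P)\le|P|\min\{1,R(H(P))\}$.*

The image of $F_P$ has dimension at most $|P|$, which by itself gives only an exponential bound on its covering number. Foster's theorem gives a linear one.

LEMMA 4.2. *Let $F$ be any map from $V$ to a Euclidean space, and let $\theta,\delta>0$.*

*(a) If $\|F(u)-F(v)\|^2\ge\theta\,r_H(u,v)$ for all $u,v\in S$, then $|S|\le1+\mathcal E_H(F)/\theta$.*

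*(b) If $R(H)\le D$, then $V$ can be split into at most $1+4\mathcal E_H(F)/\delta^2$ cells such that $\|F(u)-F(v)\|\le\delta\sqrt D$ within each cell. The partition depends on $F$ only through the distances $\|F(u)-F(v)\|$.*

Call a set *$\sigma$-separated* if its distinct nodes have $r_G$-distance at least $\sigma$. Let $N(\sigma)$ be the largest size of such a set.

LEMMA 4.3. *Let $\sigma\ge2\,\mathrm{OPT}_k$. Then $N(\sigma)\le2k+1$. If $N(\sigma)\ge2$, then also*

$$N(\sigma)\le64\,k\,\mathrm{OPT}_k\min\{1,1/\sigma\}.$$

## 5 ALGORITHMS FOR MINIMIZING RESISTANCE DIAMETER

### 5.1 Farthest-Pair Greedy Algorithm

The farthest pair might already be adjacent. The next lemma shows that this costs only a constant factor.

LEMMA 5.1. *Let $H$ be a non-complete graph and let $u\ne v$. Either a path of at most three non-edges joins $u$ to $v$, or every non-edge at a node of minimum degree has resistance at least $r_H(u,v)/3$. In particular, some non-edge has resistance at least $R(H)/3$.*

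---
**Algorithm 1:** Farthest$(G,t,\alpha)$

**Input:** A graph $G$, an integer $t\ge1$, a number $\alpha\ge3$
**Output:** A graph $G_t$ with at most $t$ new edges

1. $H\leftarrow G$
2. Repeat $t$ times, stopping if $H$ is complete: add to $H$ any non-edge $uv$ with $r_H(u,v)\ge R(H)/\alpha$
3. **return** $H$

---

THEOREM 5.2. *For all $k,t\ge1$,*

$$R(G_t)\le2^{17}\alpha^3\max\{1,k/t\}\,\mathrm{OPT}_k.$$

*The algorithm can be implemented in deterministic polynomial time with $\alpha=3$, and with high probability in $\widetilde O(t(m+t))$ time with $\alpha=12$.*

We write $c_0=2^{17}\cdot3^3$.

### 5.2 Random Moves That Help Every Pair

Fix a family $\mathcal A$ of node pairs and a target $\lambda>0$. The *excess* of $a\in\mathcal A$ is $\mathrm{ex}_H(a)=\max\{r_H(a)-\lambda,0\}$. A *move* is a set of at most three non-edges, possibly empty. The following lemma takes the place of supermodularity.

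LEMMA 5.3. *Suppose that some set $P$ with $|P|\le q$ satisfies $r_{H(P)}(a)\le\lambda$ for all $a\in\mathcal A$. Then there is a distribution on moves $B$ such that*

$$\mathbb E\,\mathrm{ex}_{H(B)}(a)\le\Big(1-\frac1{6q}\Big)\mathrm{ex}_H(a)\quad\text{for all }a\in\mathcal A.\tag{2}$$

Condition (2) is a linear program of polynomial size, so such a distribution can be found without knowing $P$.

For the rest of this section, $1/\epsilon$ is an integer larger than a sufficiently large absolute constant. Let $H_0=\mathrm{Farthest}(G,k,3)$, and let $\tau$ be a guess with $\mathrm{OPT}_k\le\tau\le(1+\epsilon)\mathrm{OPT}_k$. Fix any root $o\in V$ and put

$$D=c_0\tau,\quad K=k\min\{1,\tau\},\quad M=\epsilon^{-24},\quad h=\Big\lceil\frac2{\epsilon^2\tau}\Big\rceil,\quad\lambda_0=\Big(\frac12+4\epsilon\Big)\tau.\tag{3}$$

Thus $R(H_0)\le D$. Call $(\mathcal A,\lambda)$ *feasible* if the hypothesis of Lemma 5.3 holds for $H_0$ with $q=2k$. It then holds for every supergraph of $H_0$.

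The procedure Sample$(\mathcal A,\lambda)$ starts from $H_0$ and performs $\lceil12k\ln M\rceil$ steps. Each step solves (2) with $q=2k$ by a fixed deterministic method, draws a move, and adds it. The output is the set $X$ of added edges. For feasible $(\mathcal A,\lambda)$, iterating (2) gives

$$|X|\le40k\ln M,\qquad\mathbb E\,\mathrm{ex}_{H_0(X)}(a)\le D/M\quad(a\in\mathcal A).\tag{4}$$

When $\tau$ is very small, there is also a strong tail bound.

LEMMA 5.4. *Let $(\mathcal A,\lambda)$ be feasible and let $p=\epsilon\tau/(3D^2)$. Then $\Pr[\mathrm{ex}_{H_0(X)}(a)>\epsilon\tau]\le2^{-p}$ for each $a\in\mathcal A$.*

### 5.3 Locating and Repairing the Failures

In general, a union bound over all pairs would cost a factor $\log n$ in the budget. We show instead that the failures lie in a few sets of small diameter.

A *cluster* is a node set of $r_{H_0}$-diameter at most $(1+\epsilon)\tau$. We use two families of pairs.

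- If $\mathcal A=V\times\{o\}$, put $d=1$. A *block* is a set $U\times\{o\}$ with $U$ a cluster.
- If $\mathcal A=V\times V$, put $d=2$. A *block* is a product of two clusters.

LEMMA 5.5. *Let $\mathcal A$ be one of these families, with $(\mathcal A,\lambda)$ feasible. Let $X_1,\dots,X_{50}$ be independent outputs of Sample, and let $H_1=H_0(X_1\cup\dots\cup X_{50})$. Call $a\in\mathcal A$ bad if $r_{H_1}(a)>\lambda+\epsilon\tau$. The least number of blocks covering the bad pairs has expectation at most $\max\{1,K\}^d/M$.*

Suppose that $h\le n-2$. To *tie* a node $v\ne o$, choose $h$ nodes outside $\{v,o\}$ and add all missing edges from them to $v$ and $o$. Afterwards $r(v,o)\le2/h\le\epsilon^2\tau$. The cost is at most $2h\le6\epsilon^{-2}k/K$ edges.

The procedure Repair$(H,\lambda)$ starts from $H$ and keeps tying a node with $r(v,o)>\lambda$ in the current graph, until none remains.

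LEMMA 5.6. *Let $h\le n-2$ and $\lambda\ge\lambda_0$, and let $U$ have $r_H$-diameter at most $(1+\epsilon)\tau$. Then Repair$(H,\lambda)$ ties at most $\epsilon^{-2}$ nodes of $U$, and so spends at most $6\epsilon^{-4}k/K$ edges on them.*

Thus a few ties bring a whole set to within about half its diameter of the root. This is why working with one root does not lose a factor of two.

### 5.4 Algorithm with Ratio $1+\epsilon$

---
**Algorithm 2:** SampleRepair$(G,k,\epsilon)$

**Input:** A graph $G$, a budget $k$, a parameter $\epsilon$
**Output:** An augmentation of $G$

1. $H_0\leftarrow\mathrm{Farthest}(G,k,3)$
2. **for** each $\tau=R(H_0)(1+\epsilon)^{-i}\ge R(H_0)/c_0$, $i=0,1,\dots$, with the parameters (3):
   - **if** $K\ge\epsilon^{-10}$ and $h\le n-2$, set $(\mathcal A,\lambda)\leftarrow(V\times\{o\},\lambda_0)$; **else** set $(\mathcal A,\lambda)\leftarrow(V\times V,\tau)$
   - Form $H_1$ from 50 independent runs of Sample$(\mathcal A,\lambda)$
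   - **if** $\mathcal A=V\times\{o\}$, run Repair$(H_1,\lambda_0+\epsilon\tau)$
   - Record the graph, unless a linear program was infeasible or Repair added more than $k$ edges
3. **return** the best of $H_0$ and the recorded graphs

---

THEOREM 5.7. *There is an absolute constant $C_1\ge1$ with the following property. For every rational $\epsilon\in(0,1]$, Algorithm 2, run with a suitable parameter $\Theta(\epsilon)$, takes time $\mathrm{poly}(n,1/\epsilon)$ and adds at most $C_1k\ln(2/\epsilon)$ edges. With probability at least $1/2$, its output has resistance diameter at most $(1+\epsilon)\mathrm{OPT}_k$.*

## 6 LIMITS OF APPROXIMATION

The logarithm in Theorem 5.7 is necessary under standard complexity assumptions.

THEOREM 6.1. *There is an absolute constant $C_2$ such that, for every rational $\beta\ge1$, a $(\beta,1+e^{-C_2\beta})$-approximation implies $\mathrm{NP}\subseteq\mathrm{BPP}$. A deterministic one implies $\mathrm P=\mathrm{NP}$.*

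Theorem 3.1 follows from Theorems 5.2, 5.7 and 6.1, together with an example on paths.

## 7 CONCLUSION

We determined the trade-off between budget and accuracy for resistance diameter minimization on unweighted graphs, up to the constant in the exponent and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Foster's theorem plays two roles in the proof. It supplies random moves that help all pairs at once, and it limits the number of essentially different ways in which new edges affect the nodes. The best constant for budget $k$ remains open, as does a nearly linear time version of Theorem 5.7.

## A PROOFS OF LEMMAS 4.1–4.3

**Proof of Lemma 4.1.** Both $L_HL_H^\dagger$ and $L_{H(P)}L_{H(P)}^\dagger$ have trace $n-1$. Hence

$$\mathcal E_H(F_P)=\operatorname{tr}\big(L_H(L_H^\dagger-L_{H(P)}^\dagger)\big)=\operatorname{tr}\big((L_{H(P)}-L_H)L_{H(P)}^\dagger\big)=\sum_{uv\in P\setminus E(H)}r_{H(P)}(u,v).$$

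Each term is at most $\min\{1,R(H(P))\}$. □

**Proof of Lemma 4.2.** For nonempty $S$, applying (F4) to each coordinate gives

$$\mathcal E_H(F)\ge\sum c_{st}\|F(s)-F(t)\|^2\ge\theta(|S|-1).$$

This proves (a). For (b), scan the nodes in a fixed order to build a maximal set $S$ whose images are pairwise at distance at least $\delta\sqrt D/2$. Part (a) applies with $\theta=\delta^2/4$. Assign each node to the first member of $S$ whose image is within $\delta\sqrt D/2$ of its own. □

**Proof of Lemma 4.3.** Write $\Delta=\mathrm{OPT}_k$ and $\kappa=k\min\{1,\Delta\}$. If $r_G(u,v)\ge2\Delta$, then $P^*$ lowers $r_G(u,v)$ by at least half. Lemmas 4.1 and 4.2(a) give

$$N(\sigma')\le1+2\kappa\le2k+1\quad\text{for all }\sigma'\ge2\Delta.$$

Now assume $N(\sigma)\ge2$. Then $\kappa\ge1/2$, so $N(\sigma')\le4\kappa\le4k\Delta$ for all $\sigma'\ge2\Delta$. Put $\sigma_0=\max\{1,2\Delta\}$. Since $\kappa\sigma_0\le2k\Delta$, it remains to show that $N(\sigma)\le32\kappa\sigma_0/\sigma$. This is immediate when $\sigma\le4\sigma_0$.

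Otherwise, let $S$ be a largest $\sigma$-separated set and let $J=\lfloor\sigma/(4\sigma_0)\rfloor\ge\sigma/(8\sigma_0)$. For each $s\in S$, follow a path to another node of $S$. Along it, $r_G(s,\cdot)$ goes from $0$ to at least $\sigma$, changing by at most $1\le\sigma_0$ per edge. So for each integer $0\le j<J$ there is a node $s_j$ with

$$2j\sigma_0\le r_G(s,s_j)<(2j+1)\sigma_0\le\sigma/2-\sigma_0.$$

By the triangle inequality, these $J|S|$ nodes are distinct and $\sigma_0$-separated. Thus $J|S|\le4\kappa$. □

## B PROOFS OF LEMMA 5.1 AND THEOREM 5.2

**Proof of Lemma 5.1.** Suppose there is no such path. Then $uv$ is an edge. The other nodes split into common neighbors $Z$, nodes $Z_u$ adjacent to $u$ but not $v$, and nodes $Z_v$ adjacent to $v$ but not $u$. Every pair between $Z_u$ and $Z_v$ is an edge.

This gives $1+|Z|+\min\{|Z_u|,|Z_v|\}=\min\{\deg u,\deg v\}$ edge-disjoint $u$–$v$ paths of length at most three. Hence $r_H(u,v)\le3/d_{\min}$, where $d_{\min}$ is the minimum degree. A node of that degree has a non-edge, and each of its non-edges has resistance at least $1/d_{\min}$.

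For the last assertion, take a farthest pair and use the triangle inequality if the path exists. □

**Proof of Theorem 5.2.** Write $\Delta=\mathrm{OPT}_k$ and $\rho=R(G_t)$. We may assume $\rho\ge32\alpha\Delta$. Then $G_t$ is not complete, so all $t$ steps were performed.

For $D\in\{2\rho,4\rho,\dots\}$, let phase $D$ consist of the consecutive steps that begin with resistance diameter in $[D/2,D)$. Fix a phase with $s\ge1$ steps that starts from $H$ and adds $u_1v_1,\dots,u_sv_s$. Put

$$a_j=(L_H^\dagger)^{1/2}b_{u_jv_j},\qquad w=\min\{1,1/D\},\qquad\Phi=\ln\det\Big(I+w\sum_ja_ja_j^\top\Big).$$

*Lower bound on $\Phi$.* The resistance of $u_jv_j$ when it is chosen equals $a_j^\top(I+\sum_{i<j}a_ia_i^\top)^{-1}a_j$, and it is at least $D/(2\alpha)$. Since $w\le1$ and $wD\le1$, the matrix determinant lemma gives

$$\Phi\ge s\ln\Big(1+\frac{wD}{2\alpha}\Big)\ge\frac{swD}{4\alpha}.$$

*Upper bound on $\Phi$.* Let $\sigma=D/(32\alpha)\ge2\Delta$ and $N=N(\sigma)$. We have $N\ge2$ because $R(G)\ge D/2$. Take a maximal $\sigma$-separated set $S$, and let $W$ be the span of the vectors $(L_H^\dagger)^{1/2}b_{uv}$ with $u,v\in S$. Then $\dim W\le N$. Each $a_j$ has $\|a_j\|^2\le D$ and lies within distance $2\sqrt\sigma$ of $W$.

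Apply Hadamard's inequality in an orthonormal basis adapted to $W$. Using concavity of the logarithm on $W$, and $\ln(1+z)\le z$ on $W^\perp$, we get

$$\Phi\le N\ln\Big(1+\frac{swD}N\Big)+4sw\sigma.$$

*Counting steps.* With $x=swD/N$, the two bounds give $x/(8\alpha)\le\ln(1+x)\le\sqrt x$, so $x\le64\alpha^2$. Lemma 4.3 gives $N\le2^{11}\alpha k\Delta w$. Therefore $s\le2^{17}\alpha^3k\Delta/D$. Summing over the phases yields $t\le2^{17}\alpha^3k\Delta/\rho$, as required.

*Implementation.* By Lemma 5.1, the farthest non-edge is a valid choice for $\alpha=3$. For the fast version, build in each step a fresh Spielman–Srivastava sketch [12]. It takes nearly linear time and, with high probability, estimates every resistance within a factor $1\pm1/6$ in $O(\log n)$ time.

Fix a node $u$ and choose $v$ with the largest estimate from $u$. Then $r_H(u,v)\ge\frac5{14}R(H)$. Search the complement graph, in time linear in the size of $H$, for a $u$–$v$ path of length at most three. If one exists, add its pair with the largest estimate. Otherwise add a non-edge at a node of minimum degree. In both cases the resistance is at least $\frac57\cdot\frac13\cdot\frac5{14}R(H)\ge R(H)/12$. □

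## C PROOFS OF LEMMAS 5.3 AND 5.4

**Proof of Lemma 5.3.** Remove from $P$ the edges of $H$. If nothing remains, all excesses are zero and the empty move works. The distributions below depend only on $H$ and $P$, so it suffices to check (2) for one pair $a=(u,v)$ with $x=\mathrm{ex}_H(a)>0$.

Let $y=L_H^\dagger b_{uv}$. Substituting $\phi=y-z$ in (F2) for $H(P)$ gives

$$x\le r_H(a)-r_{H(P)}(a)=\min_z\{\mathcal E_H(z)+\mathcal E_P(y-z)\}.\tag{5}$$

A move that lowers $r_H(a)$ by $g$ lowers the excess by $\min\{x,g\}$.

*Case 1: $R(H)\le2$.* Choose each single edge of $P$ with probability $1/q$, and the empty move otherwise. By (F3), the edge $st$ lowers $r_H(a)$ by at least $(y_s-y_t)^2/3$. Taking $z=0$ in (5) gives $\sum_{st\in P}(y_s-y_t)^2\ge x$. So the excess drops by at least $x/(3q)$ in expectation.

*Case 2: $R(H)>2$.* Some two nodes have shortest-path distance at least three. They are non-adjacent and have no common neighbor. Consequently any two distinct nodes are joined by a path of at most three non-edges.

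List the endpoints of $P$, with multiplicity, as $s_1,\dots,s_{2|P|}$. Form an auxiliary network from $H$ by attaching a new terminal $i$ to each $s_i$ with conductance $2$. The resistance between distinct terminals is $\rho_{ij}=1+r_H(s_i,s_j)$. Let $c_{ij}$ be the numbers of (F4) for the terminal set, so that $\sum c_{ij}\rho_{ij}<2q$.

With probability $c_{ij}\rho_{ij}/(2q)$, choose a path of at most three non-edges from $s_i$ to $s_j$, which is empty if $s_i=s_j$. With the remaining probability, choose the empty move.

Since $\mathcal E_P(\phi)\le2\sum_i\phi_{s_i}^2$, inequality (5) and (F4) give

$$x\le\min_z\Big\{\mathcal E_H(z)+2\sum_i(y_{s_i}-z_{s_i})^2\Big\}=\sum c_{ij}(y_{s_i}-y_{s_j})^2=:W.$$

Put $\gamma_{ij}=(y_{s_i}-y_{s_j})^2/\rho_{ij}$. Applying (F2) to the minimizing extension shows that $\gamma_{ij}\le W$. Together with $x\le W$, this gives $\min\{x,\gamma_{ij}\}\ge x\gamma_{ij}/W$.

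The Laplacian of the chosen path dominates $\frac13b_{s_is_j}b_{s_is_j}^\top$. By (F3), the path lowers $r_H(a)$ by at least $\gamma_{ij}/3$. The expected drop in excess is therefore at least

$$\sum\frac{c_{ij}\rho_{ij}}{2q}\cdot\frac{x\gamma_{ij}}{3W}=\frac x{6q}.\qquad\square$$

**Proof of Lemma 5.4.** Let $x_t$ be the excess of $a$ after $t$ steps. By (F2) and (F3), one new edge lowers $r(a)$ by at most $D^2$. So while $x_t>\epsilon\tau$, the relative drop $\xi=1-x_{t+1}/x_t$ lies in $[0,1/p]$. By (2), its conditional mean is at least $1/(12k)$.

We have $(1-\xi)^p\le e^{-p\xi}\le1-p\xi/2$, and $x_t$ never increases. Thus the expectation of $x_t^p\,\mathbf 1[x_t>\epsilon\tau]$ is multiplied by at most $e^{-p/(24k)}$ in each step. By Markov's inequality, the probability in question is at most

$$\Big(\frac D{\epsilon\tau\sqrt M}\Big)^p=(c_0\epsilon^{11})^p\le2^{-p}.\qquad\square$$

## D PROOF OF LEMMA 5.5

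**Proof.** For the analysis, extend the samples to an infinite i.i.d. sequence $X_1,X_2,\dots$. Put $\bar K=\max\{1,K\}$ and

$$z_j(a)=\frac{\mathrm{ex}_{H_0(X_j)}(a)}D\in[0,1],\qquad\bar z_s(a)=\frac1s\sum_{j\le s}z_j(a).$$

By (4) and the strong law of large numbers, almost surely $\lim_s\bar z_s(a)\le1/M$ for every $a\in\mathcal A$.

*Step 1: types.* Fix a level $s\in\{M,2M,4M,\dots\}$. Let $F$ be the direct sum of the gain maps of $P^*,X_1,\dots,X_s$, each taken with respect to $H_0$. By Lemma 4.1 and (4),

$$\mathcal E_{H_0}(F)\le K+40c_0sK\ln M\le s^2K/4.$$

Lemma 4.2(b), with $\delta=1/s$, splits $V$ into at most $2s^4\bar K$ cells. If $u,v$ share a cell, then (1), applied to $P^*$, gives $r_{H_0}(u,v)\le\tau+D/s^2\le(1+\epsilon)\tau$. So every cell is a cluster.

The cells partition $\mathcal A$ into blocks. Divide $[0,D]$ into $s$ intervals of equal length, and split each block according to the interval containing $r_{H_0}(a)$. Call the nonempty parts the *types of level $s$*. There are at most $4s^9\bar K^d$ of them. Represent each type by its first pair in a fixed order.

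Let $a,a'$ have the same type and let $j\le s$. The $F_{X_j}$-distances of the two pairs are at most $\sqrt D$ and differ by at most $2\sqrt D/s$. Their squares therefore differ by at most $4D/s$. By (1),

$$|z_j(a)-z_j(a')|\le5/s.\tag{6}$$

*Step 2: marking.* Mark a type with representative $a'$ in either of the following cases.

1. Its level is $s\ge2M$, and $\bar z_{s/2}(a')-\bar z_s(a')\ge s^{-1/4}$.
2. Its level is $M$, we have $\bar z_M(a')\le10M^{-1/4}$, and $z_j(a')\ge\epsilon/(2c_0)$ for all $j\le50$.

Condition on the multiset $\{X_1,\dots,X_s\}$. This fixes the types of level $s$ and their representatives, while the order of the samples remains uniformly random.

Hoeffding's inequality [19] states that the mean of $t$ numbers drawn without replacement from a list in $[0,1]$ exceeds the list's mean by $\theta$ or more with probability at most $e^{-2t\theta^2}$. So a type is marked by rule 1 with probability at most $e^{-\sqrt s}$.

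For rule 2, the condition $\bar z_M(a')\le10\epsilon^6$ is determined by the multiset. When it holds, at most a fraction $20c_0\epsilon^5$ of the indices $j\le M$ satisfy $z_j(a')\ge\epsilon/(2c_0)$. The first 50 all do so with probability at most $(20c_0\epsilon^5)^{50}$.

The expected number of marked types, over all levels, is therefore at most

$$4\bar K^d\Big((20c_0)^{50}\epsilon^{250-216}+\sum_{s\ge2M}s^9e^{-\sqrt s}\Big)\le\bar K^d\epsilon^{24}=\bar K^d/M$$

for sufficiently small $\epsilon$.

*Step 3: every bad pair has a marked type.* Suppose that $a$ is bad and none of its types is marked by rule 1. By (6),

$$\bar z_{s/2}(a)-\bar z_s(a)\le s^{-1/4}+10/s\qquad(s=2M,4M,\dots).$$

Summing these inequalities gives $\bar z_M(a)\le6M^{-1/4}+11/M$ almost surely. Since $a$ is bad and $H_1\supseteq H_0(X_j)$, we also have $z_j(a)>\epsilon/c_0$ for all $j\le50$. By (6), the level-$M$ type of $a$ is marked by rule 2.

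Each type lies in a block, so the lemma follows. □

## E PROOFS OF LEMMA 5.6 AND THEOREM 5.7

**Proof of Lemma 5.6.** Let $v_1,\dots,v_t$ be the tied nodes of $U$, in order. Put $x_i=(L_H^\dagger)^{1/2}e_{v_i}$, and let $\bar x_i$ be the mean of $x_1,\dots,x_i$.

Let $H'$ be the graph when $v_i$ is chosen, where $i\ge2$. In the seminorm defined by $L_{H'}^\dagger$, each earlier $e_{v_j}$ is within $\epsilon\sqrt\tau$ of $e_o$, and so is their mean. Since $L_{H'}^\dagger\preceq L_H^\dagger$,

$$\sqrt{\lambda_0}<\sqrt{r_{H'}(v_i,o)}\le\|x_i-\bar x_{i-1}\|+\epsilon\sqrt\tau.$$

As $\epsilon^2\tau\le\lambda_0\le\tau$, this gives $\|x_i-\bar x_{i-1}\|^2\ge(\frac12+2\epsilon)\tau$. On the other hand, the usual variance identities give

$$\sum_{i=2}^t\frac{i-1}i\|x_i-\bar x_{i-1}\|^2=\sum_{i=1}^t\|x_i-\bar x_t\|^2=\frac1t\sum_{i<j}r_H(v_i,v_j)\le\frac t2(1+\epsilon)\tau.$$

Using $\sum_{i\le t}1/i\le2\sqrt t$, we obtain $(t-2\sqrt t)(\frac12+2\epsilon)\le\frac t2(1+\epsilon)$. Hence $\frac32\epsilon t\le(1+4\epsilon)\sqrt t\le\frac32\sqrt t$, and $t\le\epsilon^{-2}$. □

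**Proof of Theorem 5.7.** First let $\epsilon$ be as in Section 5.2. By (4), every recorded graph has at most $2k+2000k\ln M=O(k\log(1/\epsilon))$ new edges.

There are $O(1/\epsilon)$ guesses, and all linear programs have rational data of polynomial size. Sampling from their solutions by rejection can be cut off after polynomial time with negligible failure probability. So the running time is as stated.

Since $R(H_0)/c_0\le\mathrm{OPT}_k\le R(H_0)$, some guess satisfies $\mathrm{OPT}_k\le\tau\le(1+\epsilon)\mathrm{OPT}_k$. We show that, with probability at least $3/4$, it records a graph of resistance diameter at most $(1+10\epsilon)\tau$. Note that $P^*$ makes $(V\times V,\tau)$ feasible.

*Case 1: $K<\epsilon^{-10}$.* By Lemma 5.5 with $d=2$, a bad pair exists with probability at most $\epsilon^{-20}/M=\epsilon^4$. Otherwise $R(H_1)\le(1+\epsilon)\tau$.

*Case 2: $K\ge\epsilon^{-10}$ and $h>n-2$.* From $n^2\ge k\ge K$ we get $n\ge\epsilon^{-5}$. Also $2/(\epsilon^2\tau)>n-2\ge n/2$. The exponent in Lemma 5.4 then satisfies

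$$p=\frac\epsilon{3c_0^2\tau}\ge\frac{\epsilon^3n}{12c_0^2}\ge\frac{n^{2/5}}{12c_0^2}\ge3\log_2n.$$

A union bound gives $R(H_1)\le(1+\epsilon)\tau$ with probability at least $1-1/n$.

*Case 3: $K\ge\epsilon^{-10}$ and $h\le n-2$.* Apply Lemma 5.6 to $H_0(P^*)$ with $U=V$. It shows that $6\epsilon^{-4}k/K\le k$ further edges suffice to bring every node within $\lambda_0$ of the root. So $(V\times\{o\},\lambda_0)$ is feasible.

The algorithm ties only nodes $v$ for which $(v,o)$ is bad. By Lemma 5.5, the expected number of clusters needed to cover them is at most $K/M$. Each cluster has $r_{H_1}$-diameter at most $(1+\epsilon)\tau$. By Lemma 5.6, the expected number of repair edges is at most

$$\frac KM\cdot\frac{6\epsilon^{-4}k}K=6\epsilon^{20}k.$$

So the graph is recorded with probability at least $3/4$. By the triangle inequality through $o$, its resistance diameter is at most $2(\lambda_0+\epsilon\tau)=(1+10\epsilon)\tau$.

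In all cases the ratio is at most $(1+10\epsilon)(1+\epsilon)\le1+12\epsilon$. For general $\epsilon\in(0,1]$, use the parameter $1/\lceil C'/\epsilon\rceil$ with a sufficiently large absolute constant $C'\ge12$. □

## F HARDNESS OF APPROXIMATION

We use a theorem of Chlebík and Chlebíková [20], based on Trevisan [21]: minimum dominating set in graphs of maximum degree $B$ is NP-hard to approximate within $\ln B-O(\ln\ln B)$ for all sufficiently large $B$. In particular, there is $f_0\ge2$ such that, for every integer $f\ge f_0$, ratio $\frac12\ln f$ is NP-hard on graphs of maximum degree at most $f-1$.

**Proof of Theorem 6.1.** Put $f=\max\{f_0,\lceil e^{12\beta}\rceil\}$ and $\ell=12f^2$. Let $\Gamma$ have maximum degree at most $f-1$ and domination number $\gamma$.

*Construction.* Take two disjoint copies of $\Gamma$. For each vertex in either copy, create a *client* and a *hub*. A client is served by the hubs of its closed neighborhood. Give it additional private hubs until it has exactly $f$. Each hub serves at most $f$ clients.

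Add a root $o$, and build $G$ from the following internally disjoint paths:

- a path of length $2$ from each hub to $o$;
- a path of length $2\ell$ from each client to each of its hubs;
- a pendant path of length $4\ell$ at each client $x$, ending at a node $x^*$.

The graph $G$ is connected and simple. Put $A=4\ell+(2\ell+2)/f\le61f^2$.

*A dominating set gives a good augmentation.* Join $o$ to the hubs of a minimum dominating set in each copy. Each new edge, in parallel with the path of length two, forms a link of resistance $2/3$. Splitting a unit flow evenly among the hubs of a client $x$ shows that

$$r(x,o)\le\frac{(f-1)(2\ell+2)+2\ell+2/3}{f^2}=\frac{2\ell+2}f-\frac4{3f^2}.$$

So every node on a pendant path is within resistance $A-\frac4{3f^2}$ of $o$. All other nodes are within $2\ell+2$, which is smaller. Therefore

$$\mathrm{OPT}_{2\gamma}\le2\Big(A-\frac4{3f^2}\Big).\tag{7}$$

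*A good augmentation gives a dominating set.* Partition $V\setminus\{o\}$ into territories. A client owns itself, its pendant path, and its half of each path to a hub, including the midpoint. A hub owns itself, the remaining nodes of its paths to clients, and the middle node of its path to $o$.

Given a set $P$ of new edges, call a client or hub *touched* if its territory contains an endpoint of $P$. Call a client *free* if neither it nor any of its hubs is touched.

For a free client $x$, let $W_x$ be the union of the territories of $x$ and its hubs. No new edge meets $W_x$. Identify all nodes outside $W_x$ into one ground node. Apart from its path to $x$, each hub of $x$ reaches the ground by one path of length $2$ and fewer than $f$ paths of length $\ell$. Their combined resistance is at least $(1/2+f/\ell)^{-1}\ge2-4f/\ell$. The resistance from $x^*$ to the ground is thus at least

$$4\ell+\frac{2\ell+2-4f/\ell}f=A-\frac1{3f^2}.$$

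Suppose both copies contain free clients, say $x$ and $y$. The sets $W_x$ and $W_y$ are disjoint and have no edge between them. Identifying everything outside their union, and using (7), gives

$$R(G(P))\ge2\Big(A-\frac1{3f^2}\Big)>\Big(1+\frac1{61f^4}\Big)\mathrm{OPT}_{2\gamma}.$$

So if $R(G(P))\le(1+\frac1{61f^4})\mathrm{OPT}_{2\gamma}$, one copy has no free client. Replace each touched client or hub of that copy by its vertex of $\Gamma$, where a private hub stands for the vertex of its client. The result is a dominating set of size at most $2|P|$.

*The reduction.* Run a $(\beta,1+\frac1{61f^4})$-approximation for $k=2,4,\dots,2|V(\Gamma)|$, and keep the smallest dominating set obtained. A successful run with $k=2\gamma$ gives one of size at most

$$2\lceil2\beta\gamma\rceil\le6\beta\gamma\le\tfrac12\gamma\ln f.$$

Achieving this ratio is NP-hard. Finally, $61f^4\le e^{C_2\beta}$ for an absolute constant $C_2$ and all $\beta\ge1$. □

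## G PROOF OF THEOREM 3.1

**Proof.** (a) Put $\beta_0=2C_1$ and $c=1/(c_0\beta_0)$. If $\beta\ge\beta_0$, apply Theorem 5.7 with a rational $\epsilon$ between $2e^{-\beta/C_1}$ and $e^{-\beta/\beta_0}$. It uses at most $\beta k$ edges and has ratio at most $1+e^{-c\beta}\le1/(1-e^{-c\beta})$.

If $\beta<\beta_0$, apply Theorem 5.2 with $t=\lceil\beta k\rceil$ and $\alpha=3$. The ratio is at most

$$c_0\max\{1,1/\beta\}\le\frac1{c\beta}\le\frac1{1-e^{-c\beta}}.$$

(b) Take $C=64e^{C_2}$ and write

$$\rho=\frac1{1-e^{-C\beta}}=1+\frac1{e^{C\beta}-1}\le1+\frac1{C\beta}.$$

If $\beta\ge1$, then $\rho\le1+e^{-C_2\beta}$ and Theorem 6.1 applies. If $1/64\le\beta<1$, then $\rho\le1+e^{-C_2}$. A $(\beta,\rho)$-approximation is then also a $(1,\rho)$-approximation, so Theorem 6.1 applies again.

Now let $\beta<1/64$. Choose $k$ so that $t=\beta k$ is a positive integer, and let $G$ be the path on nodes $0,1,\dots,2k$. Joining $0$ to $2,4,\dots,2k$ shows that $\mathrm{OPT}_k\le4$. The path contains $2t+2$ nodes at pairwise distance at least $\lfloor2k/(2t+1)\rfloor\ge1/(2\beta)$. Lemma 4.3, with budget $t$, therefore gives $\mathrm{OPT}_t>1/(4\beta)$. Every set of at most $t$ edges thus has ratio greater than $1/(16\beta)\ge\rho$. □
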